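# Memory and Adaptive Visitation Change the Minimax Exponent for Tracking a Drifting Binary Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannen [1] showed that a drifting strategy, observed through a known channel at adaptively chosen rounds, can be tracked at rate $T^{-1/3}$ up to logarithms, and left open whether this holds for mixing actions. We show that it does not, and we find the exponent that replaces $1/3$.

Actions are binary. Their conditional probabilities lie in $[1/4,3/4]$, drift in a Lipschitz manner, and have memory decaying like $\rho^j$. The channel is symmetric with condition number $\kappa$. Each round is visited with conditional probability at least $\delta$, by an unknown rule that may use past actions and visits but not the channel noise. For fixed $\rho,\delta\in(0,1)$ and $a=\log(1/\rho)$, the minimax error for the current action marginal is $T^{-\gamma+o(1)}$, where

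$$\gamma=\frac{a}{a+\log(\max\{\rho^{-2},2\}/\delta)}\quad(\kappa=1),\qquad \gamma=\frac{a}{3a+2\log(\kappa/\delta)}\quad\Big(\kappa>1,\ \rho\le\frac{\kappa}{\sqrt{1+\kappa^2}}\Big).$$

The visitation rate and the channel thus enter the exponent. For $\rho\le1/\sqrt2$, the exponent drops discontinuously as soon as there is any noise. For noisy channels with $\rho$ above the stated threshold, our polynomial upper and lower bounds do not match. If visitation may also react to the noisy signals, no estimator is uniformly consistent, even for first-order Markov actions.

## 1 The Memoryless Tracking Rate

The benchmark is Theorem 1 of [1]. There, actions are drawn afresh from a distribution that moves by at most $L/T$ per round. For binary signals, a deconvolved average over $w$ rounds has error of order

$$\frac{Lw}{T}+\kappa\sqrt{\frac{\log T}{\delta w}},$$

and the best window gives $(\kappa^2L\log T/(\delta T))^{1/3}$. Visitation may depend on the entire history, yet $\delta$ and $\kappa$ affect only the prefactor. The exponent $1/3$ is also optimal for fully observed drifting distributions [2].

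Section 6 of [1] proposes an extension to mixing actions, using a suitable Bernstein inequality, and makes no claim about the resulting rate. Such an extension faces a selection bias. Once actions have memory, a past action can influence both the present action and the chance of seeing it. Correcting for this requires the past action, which may itself be missing or corrupted. We determine the cost of that correction.

## 2 An Observation Model with Memory

At each round $s=1,\dots,T$, the player has an action $A_s\in\{-1,+1\}$, whether or not the modeler recognizes a visit. Set $A_s=-1$ for $s\le0$, and write $X_s=(A_{s-1},A_{s-2},\dots)$. The modeler observes

$$Y_s=V_sO_s\in\{-1,0,+1\},\qquad O_s=\xi_sA_s .$$

Here $V_s\in\{0,1\}$ indicates a recognized visit, and $\xi_s$ is a random sign with known mean $\lambda=1/\kappa\in(0,1]$. This is the binary channel of [1] with equal guess and slip rates. The case $\kappa=1$ is direct observation.

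Let $\mathcal F_s=\sigma(A_r,V_r,\xi_r:r\le s)$. Each $\xi_s$ is independent of $(\mathcal F_{s-1},V_s,A_s)$. The target is $\mu_t=\mathbb EA_t$, which determines the marginal strategy at round $t$.

## 3 Assumptions

Fix $\rho,\delta\in(0,1)$, $\kappa\ge1$ and $L>0$. Positive constants $c,C$ depend only on these parameters and may change from line to line.

**Assumption 1 (Conditional visitation).** *$\Pr(V_s=1\mid\mathcal F_{s-1})\ge\delta$.*

**Assumption 2 (Fading memory).** *$\mathbb E[A_s\mid\mathcal F_{s-1},V_s]=g_s(X_s)$ for deterministic kernels $g_s$ with $|g_s|\le1/2$. Whenever $x,y$ agree in their first $j$ coordinates, $|g_s(x)-g_s(y)|\le\rho^j$.*

**Assumption 3 (Lipschitz drift).** *$\|g_s-g_t\|_\infty\le L|s-t|/T$.*

**Assumption 4 (Private channel noise).** *$\Pr(V_s=1\mid\mathcal F_{s-1})$ is a function of $(A_r,V_r)_{r<s}$.*

For constant functions $g_s$, Assumptions 1–3 reduce to those of [1], with action probabilities in $[1/4,3/4]$. Assumption 2 makes the actions uniformly mixing (Lemma 1). Assumption 4 makes $(\xi_s)$ independent of the whole process $(A_s,V_s)$. It is automatic when $\kappa=1$, and Proposition 3 shows that it cannot be dropped when $\kappa>1$.

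Define the minimax risk

$$\mathcal R_T=\inf_{\hat\mu_T}\ \sup\ \mathbb E|\hat\mu_T-\mu_T|,$$

where the supremum is over all kernels and visitation rules satisfying Assumptions 1–4.

## 4 Main Theorem

Put $a=\log(1/\rho)$ and

$$b=\begin{cases}1/\delta,&\kappa=1,\\ \kappa^2/\delta^2,&\kappa>1,\end{cases}\qquad \Lambda=b\max\{\rho^{-2},\,1+\kappa^{-2}\},\qquad \gamma=\frac{a}{a+\log\Lambda}.$$

**Theorem 1.** *Under Assumptions 1–4, the following hold for all sufficiently large $T$.*

*(a) There are estimators $\hat\mu_t(Y_1,\dots,Y_t)\in[-1,1]$, using knowledge only of $\rho,\delta,\kappa,T$, such that with probability at least $1-1/T$,*

$$\max_{T^{1-\gamma}\le t\le T}|\hat\mu_t-\mu_t|\le T^{-\gamma}(\log T)^C .$$

*(b) If $\kappa=1$, or if $\rho\le\kappa/\sqrt{1+\kappa^2}$, then*

$$\mathcal R_T\ge T^{-\gamma}e^{-C\sqrt{\log T}}.$$

*In these cases $\mathcal R_T=T^{-\gamma+o(1)}$.*

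**Remark 1 (The jump at zero noise).** For $\rho\le1/\sqrt2$, the exponent is $a/(3a+\log(1/\delta))$ at $\kappa=1$. Its limit as $\kappa\downarrow1$ is $a/(3a+2\log(1/\delta))$. Noise allows frequently visited histories to be mistaken for rarely visited ones, and this squares the cost of a rare visit pattern.

We prove (a) here and (b) in Section 5.

### 4.1 Proof of the Upper Bound

The estimator builds an artificial action sequence one symbol at a time, using fresh data for each transition. It reports the mean of the last symbol. Write $\tau=\log T$.

We use Freedman's inequality [3]: if a martingale starts at zero, has increments bounded by $B$, and has conditional variances summing to at most $S$, then its absolute value ever reaches $u$ with probability at most $2\exp(-u^2/(2S+2Bu/3))$. Outside an event of probability $T^{-5}$, its absolute value therefore stays below

$$C(\sqrt{S\tau}+B\tau).\tag{1}$$

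**Lemma 1 (forgetting).** *Two action chains with the same kernels and arbitrary pasts can be coupled to agree from step $m^2$ onward with probability at least $1-Ce^{-cm}$.*

*Proof.* Couple each step maximally. After $j$ consecutive agreements, the next symbols differ with probability at most $\rho^j/2$. Whatever the past, the chains agree throughout the next $m$ steps with probability at least $c_0=\prod_{j\ge0}(1-\rho^j/2)>0$. The chance that none of $m$ successive segments of length $m$ agrees throughout is at most $(1-c_0)^m$. After one does, the chance of any later disagreement is at most $\rho^m/(1-\rho)$. □

**Parameters.** Choose $D=m^2\le C\tau^2$ so that the failure probability in Lemma 1 is at most $1/T$. Let $w=\lfloor T^{1-\gamma}\rfloor$, and let $\ell$ be the largest integer with $\Lambda^\ell\le w\tau^{-13}$. Put $n=\lfloor w/((\ell+D)(\ell+1))\rfloor$. Then $\ell\asymp\tau$, and

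$$n\ge\tau^9\Lambda^\ell,\qquad T^{-\gamma}\le\rho^\ell\le T^{-\gamma}\tau^C,\qquad Lw/T\le L\rho^\ell.\tag{2}$$

Fix $t\ge T^{1-\gamma}$ and write $g=g_t$. Divide the last $(\ell+D)n(\ell+1)$ rounds up to $t$ into $\ell+D$ consecutive *stages*. Each stage consists of $n$ *blocks* of $\ell+1$ rounds.

In this section, words list their most recent symbol first. For a finite word $x$, $g(x)$ means $g(x,-1,-1,\dots)$.

**Regular laws.** Put $C_1=3+2L$. Call a sequence of random signs *regular* if, at each step, its conditional mean given the whole past satisfies two conditions:

- It lies in $[-3/4,3/4]$.
- It is within $C_1\rho^i+1/\ell$ of $g(\text{last }i\text{ symbols})$, for every $i\le\ell$ for which $i$ symbols are available.

By (2), the true actions in the window are regular.

For a word $x$ of length $j\le\ell$, let $\nu(x)=\prod_{i\le j}\frac12(1+x_ig(x_{i+1},\dots,x_j))$. The function $\log(1+u)$ is 4-Lipschitz on $[-3/4,3/4]$. Every regular sequence therefore satisfies

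$$K^{-1}\nu(x)\le\Pr(\text{the next }j\text{ symbols form }x\mid\text{past})\le K\nu(x),\qquad K=e^{4C_1/(1-\rho)+4}.\tag{3}$$

**The estimator.** For a block ending at round $s$ and a word $x$ of length $j\le\ell$, define

$$Z(x)=V_s\prod_{i=1}^jV_{s-i}\frac{1+\kappa x_iO_{s-i}}2,\qquad U=\kappa Y_s .$$

Then $|Z(x)|\le((1+\kappa)/2)^j$ and $\sum_{|x|=j}|Z(x)|\le\kappa^j$.

Before stage $f$ we hold a law $P_{f-1}$ on words of length $f-1$, starting from the empty word. For $j=|x|\le\min\{\ell,f-1\}$, let $p(x)$ be the $P_{f-1}$-probability that the latest $j$ symbols form $x$. Set

$$\eta(x)=\frac{\tau^2}{n\delta^jp(x)},\qquad v(x)=\sum_{|y|=j}p(y)\prod_{i=1}^j\frac{1+\kappa^2+2x_iy_i}{4}.$$

Note that $\sum_{|x|=j}v(x)=((1+\kappa^2)/2)^j$. Call $x$ *usable* if

$$\eta(x)\Big(\frac{1+\kappa}2\Big)^j\le\tau^{-5}\qquad\text{and, when }\kappa>1,\qquad n\,\eta(x)^2v(x)\le\tau^{-5}.\tag{4}$$

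For usable $x$, index the blocks of the stage by $i=1,\dots,n$ and define

$$R_0=1,\qquad R_i=R_{i-1}\big(1-\eta(x)Z_i(x)\big),\qquad \hat g(x)=\sum_{i=1}^n\eta(x)R_{i-1}Z_i(x)U_i .$$

For $z$ of length $f-1$, let $x(z)$ be its longest usable initial segment. Form $P_f$ by drawing $z\sim P_{f-1}$ and adding a new symbol with mean $\hat g(x(z))$, clipped to $[-3/4,3/4]$. The estimate $\hat\mu_t$ is the mean of the latest symbol under $P_{\ell+D}$.

Clipping gives $p(x)\ge8^{-|x|}$. Since $n\ge T^c$, every available word of length at most $\sqrt\tau$ is usable. In particular, $x(z)$ is always defined.

**Lemma 2 (one stage).** *Condition on the history before stage $f$, and suppose that $P_{f-1}$ is regular. With probability at least $1-CT^{-4}$, no clipping occurs, $P_f$ is regular, and every usable $x$ satisfies*

$$|\hat g(x)-g(x)-M(x)|\le2(1+L)\rho^{|x|}+1/T.\tag{5}$$

*Here $M(x)$ is the sum of the terms $\eta(x)R_{i-1}Z_i(x)(U_i-g(x))$, each centered conditionally on the history before its block.*

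*Proof.* Fix a usable $x$ of length $j$ and suppress it from the notation. Let $\mathbb E_i$ denote expectation given the history before block $i$, and put $q_i=\mathbb E_iZ_i$.

By Assumption 4, we may average over the noise with all actions and visits held fixed. This turns $Z_i$ into the indicator that the last $j+1$ rounds of the block are visited and that the $j$ actions before its final round form $x$. Assumptions 1–3, together with (2) and (3), now give

$$q_i\ge\frac{\delta^{j+1}p(x)}{K^2},\qquad |\mathbb E_iZ_iU_i|\le\frac{q_i}2,\qquad |\mathbb E_iZ_i(U_i-g(x))|\le(1+L)\rho^jq_i.\tag{6}$$

Also $\mathbb E_iZ_i^2\le K^2v(x)$, and $\mathbb E_iZ_i^2=q_i$ when $\kappa=1$.

By (4), $R_i\ge0$. Since $\mathbb E_iR_i=R_{i-1}(1-\eta q_i)$, we have $\mathbb ER_n\le e^{-\delta\tau^2/K^2}$. Markov's inequality gives $R_n\le1/T$ except with probability $T^{-5}$.

Next, the martingale $N_i=\sum_{r\le i}\eta R_{r-1}(Z_r-q_r)$ satisfies

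$$R_i+\sum_{r\le i}\eta R_{r-1}q_r=1-N_i.\tag{7}$$

Stop at the first $i$ with $|N_i|>1$. Up to and including that time,

$$R_{i-1}\le2,\qquad \sum_{r\le i}\eta R_{r-1}q_r\le3.\tag{8}$$

The stopped sum $\sum_i\eta^2R_{i-1}^2\mathbb E_iZ_i^2$ is thus at most $6\eta$ if $\kappa=1$, and at most $4K^2n\eta^2v(x)$ if $\kappa>1$. By (4), both bounds are at most $C\tau^{-5}$. The increments of the stopped martingales $N$ and $M$ are also at most $C\tau^{-5}$, because $|U_i-g(x)|\le\kappa+1$.

By (1), both martingales stay below $C\tau^{-2}$ in absolute value, except with probability $2T^{-5}$. In particular, stopping never occurs. Since $\Lambda\ge2$, there are at most $2^{\ell+1}\le2T$ words, and we take a union bound over them.

The recursion gives $\sum_i\eta R_{i-1}Z_i=1-R_n$. Hence

$$\hat g(x)-g(x)=\sum_i\eta R_{i-1}Z_i(U_i-g(x))-R_ng(x),$$

and (5) follows from (6) and (7).

The martingale part of $\hat g(x)$ is $M+g(x)N_n$. Its predictable part has absolute value at most $(1+|N_n|)/2$. So $|\hat g(x)|\le1/2+C\tau^{-2}$, and no clipping occurs.

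Finally, (5) implies $|\hat g(x)-g(x)|\le2(1+L)\rho^{|x|}+1/(2\ell)$. This proves the regularity bound at $z$ for all $i\le|x(z)|$. If a larger $i\le\ell$ is available, then $|x(z)|\ge\lfloor\sqrt\tau\rfloor$, and the discrepancy is at most $C_1\rho^{|x(z)|}+1/(2\ell)\le1/\ell$. □

**Lemma 3 (rare contexts).** *For $f>\ell$, $\ \sum_zP_{f-1}(z)\rho^{|x(z)|}\le C\tau\rho^\ell$.*

*Proof.* The words of length $j$ that violate the first condition in (4) have total $p$-mass at most

$$\tau^7((1+\kappa)/\delta)^j/n\le\Lambda^{j-\ell}.$$

When $\kappa>1$, Cauchy–Schwarz bounds the mass of those violating the second by

$$\sum_{|x|=j}\delta^{-j}\sqrt{\frac{\tau^9v(x)}n}\le\sqrt{\frac{\tau^9(1+\kappa^2)^j}{n\delta^{2j}}}\le\Lambda^{(j-\ell)/2}.$$

Since $\Lambda\ge\rho^{-2}$, the unusable words of length $j$ have mass at most $2\rho^{\ell-j}$. If $|x(z)|=j-1<\ell$, then the initial segment of $z$ of length $j$ is unusable. The sum in the statement is therefore at most $\rho^\ell+2\ell\rho^{\ell-1}$. □

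**Combining.** For $z$ of length $f$, let $H_f(z)$ be the mean of symbol number $\ell+D$ when $z$ is continued with the true kernel $g$. Then $\hat\mu_t=P_{\ell+D}H_{\ell+D}$. Replacing the last $D$ true kernels by $g$, and then applying Lemma 1, gives

$$|P_\ell H_\ell-\mu_t|\le(LD^2+2)/T.\tag{9}$$

For $f>\ell$, put $h(z)=\frac12(H_f(+1,z)-H_f(-1,z))\in[-1,1]$. On the event of Lemma 2,

$$P_fH_f-P_{f-1}H_{f-1}=\sum_zP_{f-1}(z)h(z)\big(\hat g(x(z))-g(z)\big)=\sum_xu(x)M(x)+O(\tau\rho^\ell).$$

Here $u(x)=\sum_{z:\,x(z)=x}P_{f-1}(z)h(z)$, and the remainder is bounded by (5) and Lemma 3. The coefficients $u(x)$ are determined before the stage begins. They satisfy

$$\sum_x|u(x)|\le1,\qquad |u(x)|\,\eta(x)\le\tau^2\delta^{-\ell}/n.$$

Stop each $M(x)$ as in Lemma 2. Then $\sum_xu(x)M(x)$ is the final value of a martingale with increments bounded by $B=C\tau^3(\kappa/\delta)^\ell/n$. We bound its variance in two cases.

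- If $\kappa>1$, the conditional variances sum to at most $nB^2\le C\tau^6b^\ell/n$.
- If $\kappa=1$, at most $\ell+1$ words have $Z_i(x)\ne0$ in any block. By Cauchy–Schwarz and (8), the variances sum to at most $C\tau\sum_xu(x)^2\eta(x)\le C\tau^3b^\ell/n$.

Since $n\ge\tau^9(b/\rho^2)^\ell$, inequality (1) bounds this martingale by $C\rho^\ell$ in both cases.

Apply Lemma 2 inductively over the stages, sum the last $D$ increments, and add (9). This gives $|\hat\mu_t-\mu_t|\le C\tau^3\rho^\ell$, except with probability $C\tau^2T^{-4}$. A union bound over $t$, together with (2), proves part (a). ■

## 5 Minimax Lower Bounds

**A common construction.** The kernels can change only slowly with time. We therefore let the actions themselves mark the rounds at which a bias is inserted. In this section, words are written in chronological order.

Take a large integer $k$ and let $d=\lceil\sqrt k\rceil$. Split $x\in\{\pm1\}^k$ into $d$ pieces of fixed lengths between $1$ and $d$. The *frame* of $x$ is the word

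$$\underbrace{+^{\,d+1}\ -}_{\text{header}}\ \ \underbrace{x^{(1)}\ -\ x^{(2)}\ -\ \cdots\ x^{(d)}\ -}_{\text{body}},$$

of length $N=k+2d+2$. We call the positions carrying $x$ *free*, and the other body positions *spacers*.

Set $\theta=\rho^N/2$ and $\theta_s=(\theta-L(T-s)/T)_+$. Given $\phi:\{\pm1\}^k\to[-1,1]$, define

$$g_s=\begin{cases}\theta_s\phi(x),&\text{if the past ends with }+\text{ followed by the frame of }x,\\0,&\text{otherwise.}\end{cases}\tag{10}$$

These kernels depend on the last $N+1$ actions and oscillate by at most $\rho^N$. They satisfy Assumptions 2 and 3.

Scan the actions as follows. An *attempt* begins immediately after any header that lies entirely after all previous targets. The attempt reads the following actions as a body. It *fails* at the first spacer carrying $+$. Otherwise it *succeeds*, and the next round is its *target*. Runs of $+$ in a body that has not failed have length at most $d$. Hence no header is completed during an attempt or at its target, and attempts are disjoint.

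Every target is preceded by $-$, so a header preceded by $+$ contains no target. The first case of (10) can therefore occur only at a target. **All other actions are fair coins.** A target has conditional mean $\theta_s\iota\phi(x)$, where $\iota$ indicates that the action before the header is $+$.

Write $\bar\phi$ for the uniform average of $\phi$. For $T>N+1$, it follows that

$$\mu_T=\theta\,\Pr(A_{T-N-1}=+1)\,2^{-2d-2}\,\bar\phi,\qquad \Pr(A_{T-N-1}=+1)\ge\tfrac14.\tag{11}$$

We give the modeler an enlarged *record*. It is revealed in steps, each consisting of one round outside the attempts or one whole attempt, including its target if it succeeds. The record contains all the observations. It also contains all actions except those at the free positions and targets of successful attempts. The starting times of attempts are determined by the earlier record.

We complete any attempt in progress at time $T$, taking $\theta_s=0$ for $s>T$. Call an attempt *active* if $\theta_s>0$ at its scheduled target. There are at most $W=\theta T/L+1$ active attempts.

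**Proposition 1 (Lower bound, all parameters).** *For all $\rho,\delta\in(0,1)$, $\kappa\ge1$, $L>0$ and sufficiently large $T$,*

$$\mathcal R_T\ge T^{-a/(3a+\log b)}\,e^{-C\sqrt{\log T}}.$$

*This holds even if the modeler is told the visitation rule.*

*Proof.* Put $\chi=x_2\cdots x_k$. Visit every round, with two exceptions in attempts having $x_1=+1$:

- The free positions $2,\dots,k$ are visited independently with probability $\delta$.
- If $\chi=-1$, the target is visited with probability $\delta$.

This rule satisfies Assumptions 1 and 4. Let $\pi(x)$ be the visit probability of the target.

Define $\phi=0$ when $x_1=-1$. When $x_1=+1$, let $\phi=\delta$ if $\chi=+1$, and $\phi=-1$ if $\chi=-1$. Then

$$\pi(x)\phi(x)=\delta\chi\,\mathbf 1\{x_1=+1\},\qquad \bar\phi=-(1-\delta)/4.\tag{12}$$

We compare (10) with the kernels $g_s\equiv0$, under this same visitation rule.

The probability of success, and the law of a failed attempt, are the same in both models. Let $Q_\vartheta$ be the law of the record of a successful attempt whose target has mean $\vartheta\phi(x)$. The laws $Q_\vartheta$ and $Q_0$ agree on outcomes with an unvisited target. They also agree when the target is visited but some free $x_i$ is not, since (12) sums to zero over that $x_i$.

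It remains to consider a fully visited outcome, with free signals $o_1,\dots,o_k$ and target signal $o$. Summing over $x$ gives

$$Q_\vartheta-Q_0=\vartheta(\delta\lambda)^k\,2^{-k-2}(1+\lambda o_1)\,o_2\cdots o_k\,o,$$

$$Q_0\ge2^{-k-2}\big[(1-\lambda o_1)+\delta^k(1+\lambda o_1)\big].$$

The two terms in brackets come from $x_1=-1$ and $x_1=+1$, respectively. Keep the first when $\lambda<1$ and the second when $\lambda=1$. Summing over the $2^{k+1}$ outcomes gives

$$\mathrm{KL}(Q_\vartheta\|Q_0)\le\sum\frac{(Q_\vartheta-Q_0)^2}{Q_0}\le\begin{cases}2\vartheta^2(\delta\lambda)^{2k}/(1-\lambda),&\kappa>1,\\ \vartheta^2\delta^k/2,&\kappa=1.\end{cases}$$

Both bounds are at most $C\vartheta^2b^{-k}$.

Given the earlier record, a successful attempt under (10) has a law that is a mixture of $Q_{\theta_s}$ and $Q_0$, according to the value of $\iota$. By convexity and the chain rule, the divergence between the two complete records is at most

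$$CW\theta^2b^{-k}\le C\big(T(\rho^3/b)^k+(\rho^2/b)^k\big).$$

Take $k=\lceil\log T/(3a+\log b)+C'\rceil$, with $C'$ large enough to make this at most $1/2$. By (11) and (12), the two values of $\mu_T$ differ by at least $\rho^ke^{-C\sqrt k}$. Pinsker's inequality and Le Cam's two-point bound [4] complete the proof. □

This proves Theorem 1(b) whenever $\rho^{-2}\ge1+\kappa^{-2}$. For direct observation with longer memory, a second obstruction takes over: there are too many contexts to learn the visitation rule on each.

**Proposition 2 (Lower bound, directly observed case).** *If $\kappa=1$, then for all $\rho,\delta\in(0,1)$, $L>0$ and sufficiently large $T$,*

$$\mathcal R_T\ge T^{-a/(a+\log(2/\delta))}\,e^{-C\sqrt{\log T}}.$$

*Proof.* **A random table.** Let $r\in\{d,d+1\}$ be odd, and write $x=(x_1,x')$. Draw independent values $J(x')\sim\mathrm{Binomial}(r,1/2)$. Set $j(x)=J(x')$ if $x_1=+1$, and $j(x)=r-J(x')$ otherwise. Define

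$$\pi(x)=\delta+(1-\delta)\frac{j(x)}r,\qquad \phi(x)=\frac{\delta(-1)^{j(x)}}{\pi(x)}.$$

Thus $\delta\le|\phi|\le1$. The two hypotheses use (10) with $\varsigma\phi$ in place of $\phi$, for $\varsigma=\pm1$.

Put $\epsilon=(1-\delta)/r$. The finite-difference identity

$$\sum_{j=0}^r\binom rj\frac{(-1)^j}{\delta+j\epsilon}=\frac{r!\,\epsilon^r}{\prod_{j=0}^r(\delta+j\epsilon)}$$

gives

$$\Big(\frac{1-\delta}{2e}\Big)^r\le\mathbb E\phi(x)=2^{-r}\prod_{j=1}^r\frac{j\epsilon}{\delta+j\epsilon}\le2^{-r}.$$

Let $h=\lceil2\log_2k\rceil$. For a subcube $S$ of dimension at least $h$ on which $x_1$ is fixed, let $m_S$ and $v_S$ be the mean and variance of $\phi$ over $S$. Call the table *good* if $\bar\phi\ge\frac12\mathbb E\phi(x)$ and $|m_S|\le\delta^2(1-\delta)/8$ for every such $S$.

There are at most $3^k$ subcubes, and each $m_S$ averages at least $k^2$ independent bounded terms. Also, $\bar\phi$ averages $2^{k-1}$ independent bounded terms. By Hoeffding's inequality, the table is good with probability $1-o(1)$. For a good table, $v_S\ge\delta^2/2$, and (11) gives

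$$\varsigma\mu_T\ge\rho^ke^{-C\sqrt k}.\tag{13}$$

**The visitation rule.** Fix a good table and a sign, and put $\bar p=(1+\delta)/2$. Visit every round except possibly the free positions and targets of active attempts. In those attempts, visit the free positions $2,\dots,k$ independently with probability $\delta$.

Visit the first free position with probability $\bar p$, unless the action just before the header is an unvisited target. In that case, let $\alpha$ be the probability that this target is $+1$, given the table, the sign and the record so far. The intervening header consists of fair coins, so $|2\alpha-1|\le\theta$. Use visit probability $\bar p/(2\alpha)$ if the target was $+1$, and $\bar p/(2(1-\alpha))$ otherwise. For large $k$, both lie in $[\delta,1]$.

Given the earlier record, the first free position is now always visited with probability $\bar p$. Conditionally on that visit, $\iota$ is either known or a fair bit. Its mean $\bar\iota\in\{0,\frac12,1\}$ is therefore a function of the record alone.

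At the target, there are three cases.

1. *The first free position was unvisited.* Use visit probability $\pi(x)$. Averaged over $x_1$, the function $\pi$ has mean $\bar p$, and $\pi\phi$ has mean zero because $r$ is odd.

2. *It was visited, and at least $h$ other free positions were not.* Let $S$ be the subcube consistent with the visited free positions. Use
$$\pi_S(x)=\bar p\Big(1-\frac{m_S(\phi(x)-m_S)}{v_S}\Big).$$
Goodness ensures that $\pi_S\in[\delta,1]$. Over $S$, the function $\pi_S$ has mean $\bar p$, and $\pi_S\phi$ has mean zero.

3. *Otherwise.* Use $\pi(x)$. Call the attempt *exposed*, and add all of $x$ to the record.

**Comparing the records.** In cases 1 and 2, the target appears as a fair coin visited with probability $\bar p$. In the sequential likelihood of the record, the table and the sign thus occur only in the target factors of exposed attempts. For an unvisited target, and for a visited target with value $y$, these factors are respectively

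$$1-\pi(x)\qquad\text{and}\qquad\tfrac12\big(\pi(x)+\varsigma\,\theta_s\bar\iota\,\delta(-1)^{j(x)}y\big).\tag{14}$$

The same product formula defines a law on records for every table, good or not. Average these laws over the unconditioned table.

Consider a record in which each $x'$ occurs in at most $r$ exposed attempts. The average over the table factorizes over $x'$. Expand the factors (14) belonging to one $x'$. Every term that is odd in $\varsigma$ equals $(-1)^{J(x')}$ times a polynomial in $J(x')$ of degree less than $r$. Its binomial expectation is a multiple of an $r$th finite difference of that polynomial, and so is zero. The two mixtures therefore give this record the same probability.

Given the earlier record, an active attempt is exposed with a specified $x'$ with probability at most $\omega=2^{1-k}k^h\delta^{k-h}$. Choose

$$k=\Big\lceil\frac{\log T}{a+\log(2/\delta)}+C'\sqrt{\log T}\Big\rceil,$$

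with $C'$ large enough that $W\omega\le2^{-2d}$. The probability that some $x'$ is exposed more than $r$ times is then at most $2^k(W\omega)^{r+1}\le2^{-k}$.

The two mixtures are thus at total variation distance $o(1)$. Conditioning on a good table changes each by $o(1)$. Under one of the resulting priors, any estimator has $\varsigma\hat\mu_T\le0$ with probability at least $1/2-o(1)$. Now (13) proves the proposition, and with it the remaining case of Theorem 1(b). □

**Proposition 3 (Impossibility without private noise).** *Let $\kappa>1$ and $T\ge2$, and put $\zeta=\min\{L,(1-\delta)^2(1-\lambda^2)/96\}$. There are two models with first-order Markov actions that satisfy Assumptions 1–3, give the same law to $(Y_1,\dots,Y_T)$, and have values of $\mu_T$ at least $\zeta/2$ apart. Without Assumption 4, the minimax risk is therefore at least $\zeta/4$.*

*Proof.* Put $\bar p=(1+\delta)/2$, $\beta=(1-\delta)/4$ and $\zeta_s=\zeta(s-1)/T$. Model 0 has $g_s(X_s)=\beta A_{s-1}$ and independent visits with probability $\bar p$. Model 1 has $g_s(X_s)=\zeta_s+\beta A_{s-1}$. Their final means differ by at least $\zeta_T\ge\zeta/2$.

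For a given observed history, let $m_s^i=\mathbb E_i[A_{s-1}\mid Y_1,\dots,Y_{s-1}]$ in model $i$, and put $e_s=\zeta_s+\beta(m^1_s-m^0_s)$. Then $e_1=0$. Model 1 visits round 1 with probability $\bar p$. It visits each later round with probability

$$\bar p\left(1-\frac{e_s(A_{s-1}-m^1_s)}{\beta(1-(m^1_s)^2)}\right).\tag{15}$$

We show by induction that, for $s\ge2$,

$$|e_s|\le2\zeta,\qquad 1-(m^1_s)^2\ge(1-\lambda^2)/3.$$

These bounds place (15) within $12\zeta/(\beta(1-\lambda^2))\le(1-\delta)/2$ of $\bar p$, and hence in $[\delta,1]$.

Given the observed history, (15) makes a visit occur with probability $\bar p$. It also makes the mean of $A_s$ on a visit equal to $\zeta_s+\beta m_s^1-e_s=\beta m_s^0$. Thus $Y_s$ has the same conditional law in both models.

After a visit, the two posteriors coincide, so $e_{s+1}=\zeta_{s+1}$. After a missed round, their means differ by $e_s/(1-\bar p)$, so $e_{s+1}=\zeta_{s+1}+e_s/2$. This preserves the first bound.

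For the second, let $u$ be the mean of $A_s$ in model 1, given the observed history and $V_s$. Then $|u|\le1/2$. After a missed round, the posterior variance is $1-u^2\ge3/4$. After a visit, it is

$$\frac{(1-u^2)(1-\lambda^2)}{(1+\lambda uO_s)^2}\ge\frac{1-\lambda^2}{3}.\qquad\square$$

## 6 Extensions and Remarks

**Both ingredients are needed.** Without memory, [1] gives the exponent $1/3$ under any visitation rule satisfying Assumption 1. With memory but independent Bernoulli visits, Lemma 1 makes the action covariances summable, and a window average again has error $T^{-1/3+o(1)}$. The slower rate comes from the interaction of memory and adaptive visitation.

**Related work on mixing and overlap.** The closest minimax result is that of Hu and Wager [5], on off-policy evaluation in partially observed Markov decision processes with a known behaviour policy. They obtain error $n^{-1/(2+t_0\zeta_\pi)}$, where $t_0$ is a mixing time and $\zeta_\pi$ is a logarithmic overlap constant. Setting $t_0=1/a$ and $\zeta_\pi=\log(1/\delta)$, and balancing against drift, gives the form of our exponent for $\kappa=1$ and $\rho\le1/\sqrt2$. In their model, assignment depends only on an observed state, and importance weights are available. Here the rule is unknown, and its inputs are themselves missing or corrupted. These features produce the channel-dependent exponent, its jump at zero noise, and the transition at $\rho=1/\sqrt2$.

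**Related work on missing data.** Our visitation model is a time-series form of block-conditional missingness [6]. The difficulty caused by unknown propensities over many strata goes back to Robins and Ritov [7]. Zeng, Balakrishnan, Han and Kennedy [8] quantify it by moment matching for independent data with fully observed discrete covariates. Proposition 2 uses that method, and must in addition hide the information in every partly observed context.

**Other borrowed ideas.** Lemma 1 is the standard coupling for chains with complete connections [9]. The frames are prefix-synchronized codewords in the sense of Gilbert [10]. The estimator combines inversion of a confounder's misclassification matrix [11], variable-length contexts [12], and predictable weights of the kind used to debias adaptively collected data [13].

**Open cases.** For $\kappa>1$ and $\rho>\kappa/\sqrt{1+\kappa^2}$, we have not determined the exponent. Theorem 1(a) and Proposition 1 give

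$$T^{-\frac{a}{3a+2\log(\kappa/\delta)}-o(1)}\le\mathcal R_T\le T^{-\frac{a}{a+\log((1+\kappa^2)/\delta^2)}+o(1)},$$

so the exponent $1/3$ is unattainable there too. We also leave open the subpolynomial factors, asymmetric channels and larger alphabets.

## 7 Significance for Education

In the tutoring interpretation of [1], $A_s$ is a mastery state, and a visit is a practice attempt. Assumption 2 lets mastery persist between rounds. Assumption 4 lets students choose when to practise according to their earlier states. The table gives the exact exponent $\gamma$ at $\rho=1/2$ for the two skills illustrated in [1], taking guess and slip rates to be equal.

| Setting | Skill A ($\delta=0.2$) | Skill B ($\delta=0.05$) |
|---|---|---|
| No memory | 0.333 | 0.333 |
| Memory, $\kappa=1$ | 0.188 | 0.137 |
| Memory, limit $\kappa\downarrow1$ | 0.131 | 0.086 |
| Memory, $\kappa=2$ for A and $\kappa=4$ for B | 0.104 | 0.064 |

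These are worst-case asymptotic exponents, and the hard instances are not meant as models of real students. They show that mixing, a floor on the practice rate and an identifiable channel do not together justify the memoryless guarantee. When practice can depend on both the student's true state and earlier marks, Proposition 3 shows that these conditions do not even guarantee identifiability.

## AI-Assistance Disclosure

This paper was written by Claude (Anthropic). The proofs have not been independently refereed.
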